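# THE PRICE OF DISTRIBUTION-FREE VALIDITY: SHARP RATES FOR IN-CONTEXT FULL CONFORMAL PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pretrained predictor may give short prediction sets that cover on the tasks it was built for, with no guarantee elsewhere. We determine the cost of obtaining coverage for every exchangeable law. Take any set predictor that uses $n-k$ demonstrations and has training-conditional coverage $1-\alpha$ on a dominated family of tasks. No stability, symmetry, consistency or smoothness is assumed. We prove that some distribution-free procedure with $n$ demonstrations has expected size larger by at most $O(1/k+1/\sqrt n)$ on every one of these tasks, and that both terms are necessary. Holding out the $k$ extra demonstrations for calibration can cost order $1/\sqrt k$. When $k\gg\sqrt n$, the minimax cost is asymptotic to $\sqrt{(1-\alpha)/(2\pi\alpha n)}$, the worst-case cost of calibrating a fixed set on $n$ fresh observations. On average over a pretraining distribution, the upper bounds are attained by full conformal prediction with a frozen model trained to locate one resampled response, up to a term controlled by its excess loss.

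## 1 INTRODUCTION

A Transformer pretrained on synthetic tasks can approximate Bayesian prediction from a prompt of demonstrations (Müller et al., 2022). Its uncertainty statements are tied to the pretraining tasks, just as a classical tolerance region is tied to a model. Conformal prediction removes this dependence (Vovk et al., 2005). We ask what the removal costs: how much additional data is needed to make a model-based prediction set distribution-free without making it larger?

Sample splitting gives one answer. It reserves $k$ observations for calibration, and its sets can be too large by order $k^{-1/2}$. Full conformal prediction is meant to do better by using the same observations for learning and calibration. Its efficiency has been established for particular models (Burnaev & Vovk, 2014) and for stable algorithms (Lei et al., 2018). Anonymous (2026), the starting point of this work, obtains such guarantees for frozen in-context predictors under prompt stability and vanishing excess risk. Stability is a substantive assumption, since the scores of an unstable algorithm can be strongly dependent (Bian & Barber, 2023).

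Two other lines of work are close to ours. The jackknife+ and its extensions reuse data without stability. They guarantee coverage $1-2\alpha$, or $1-\alpha$ after randomizing the level (Barber et al., 2021; Bhattacharyya et al., 2026; Gasparin, 2026). Hoff (2023) identifies the conformal procedure of smallest prior-expected size, and Tibshirani et al. (2026) give the corresponding Neyman–Pearson result for a known distribution. These last results describe the best valid procedure, but do not compare its size with that of procedures allowed to trust the model. We make this comparison for arbitrary tasks and predictors.

**Contributions.**

- We prove that $k$ additional demonstrations suffice for exact distribution-free coverage at excess size $O(1/k+n^{-1/2})$. In the worst case, $\sqrt n$ additional demonstrations thus give the rate for which splitting needs order $n$.
- We find the exact asymptotic constant when $k\gg\sqrt n$. To first order, the sample size required is the maximum of the learning and calibration requirements, whereas splitting requires their sum.
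- We prove matching lower bounds. In particular, no bounded number of additional demonstrations makes validity asymptotically free.
- We give a pretraining objective whose population minimizer attains the upper bounds, using one forward pass per candidate response.

## 2 FULL CONFORMAL PREDICTION WITH IN-CONTEXT DETECTORS

Observations $z_i=(x_i,y_i)$ lie in a measurable space $\mathcal Z=\mathcal X\times\mathcal Y$, and $D_n=(z_1,\dots,z_n)$. Sizes are measured by a probability measure $\mu$ on $\mathcal Y$, such as normalized length on a bounded response range or normalized counting measure.

A *set predictor with $n$ demonstrations* is a measurable map $\Gamma:\mathcal Z^n\times\mathcal Z\to[0,1]$. The value $\Gamma(D_n,(x,y))$ is the probability that $y$ belongs to the set returned at $x$. We call $\Gamma$ *valid* if $\mathbb E\,\Gamma(D_n,z_{n+1})\ge1-\alpha$ for every exchangeable law of $(z_1,\dots,z_{n+1})$. Throughout, $0<\alpha\le1/2$.

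**Definition 1** (Detector)**.** A detector is a measurable map $q$ from $\mathcal Z^{n+1}$ to probability vectors on $[n+1]$ such that permuting the observations permutes the coordinates of $q$ in the same way.

A Transformer with no positional encoding or attention mask, followed by a softmax across tokens, is a detector. For a candidate $y$, let $q^y=q(D_n,(x_{n+1},y))$. With $\xi$ an independent uniform variable on $[0,1]$, define

$$
\widehat\Gamma_q(x_{n+1})=\Big\{y:\ \#\{i:q_i^y>q_{n+1}^y\}+\xi\,\#\{i:q_i^y=q_{n+1}^y\}>\alpha(n+1)\Big\}.\tag{1}
$$

**Finite-sample validity.** The set (1) is a smoothed conformal set, so the usual guarantee applies (Vovk et al., 2005).

**Proposition 1** (Finite-sample validity)**.** *For every detector and every exchangeable law, $\mathbb P\{y_{n+1}\in\widehat\Gamma_q(x_{n+1})\}=1-\alpha$.*

**Pretraining and computation.** A *task* is a distribution $P$ on $\mathcal Z$. Let $\Pi$ be a distribution over tasks. To form a training example, draw $P\sim\Pi$ and $n+1$ independent observations from $P$. Choose a uniform index $I$, and replace $y_I$ by an independent draw from $\mu$. The loss is $-\log q_I$, a form of replaced-token detection (Clark et al., 2020).

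The population minimizer $q^*$ is the posterior distribution of $I$. We write $\varepsilon(q)=\mathbb E\,\mathrm{KL}(q^*\|q)$ for the excess loss. When posterior predictive densities with respect to $\mu$ exist and are positive, $q_i^*$ is inversely proportional to the leave-one-out predictive density of $y_i$. In that case $\widehat\Gamma_{q^*}$ is the procedure of Hoff (2023). A single forward pass returns all $n+1$ scores for a candidate.

## 3 STATISTICAL EFFICIENCY WITHOUT SAMPLE SPLITTING

**Statistical model and set size.** Given the task $P$, observations are i.i.d. For a set predictor $C$ with $m$ demonstrations and a prompt $S\in\mathcal Z^m$, define its size and miscoverage by

$$
v_P(S)=\iint C(S,(x,y))\,\mu(dy)P_X(dx),\qquad e_P(S)=1-\int C(S,z)\,P(dz).
$$

Its expected size is $V_P(C)=\mathbb E_P\,v_P(D_m)$. A subscript $\Pi$ denotes a further average over $P\sim\Pi$.

**Model-based benchmark.** We compare with any predictor that covers conditionally on its prompt, on the tasks of interest only.

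**Definition 2** (Coverage deficit)**.** The deficit of $C$ on $P$ is $\delta_P(C)=\mathbb E_P\,(e_P(D_m)-\alpha)_+$.

The usual training-conditional guarantee, $\mathbb P\{e_P(D_m)>\alpha\}\le\delta$ (Vovk, 2012), implies $\delta_P(C)\le\delta$. If that guarantee holds at level $\alpha+t$, then $C+\frac{t}{\alpha+t}(1-C)$ satisfies it at level $\alpha$ and is larger by at most $t/\alpha$. The benchmark may be unstable, order-dependent, and arbitrary on prompts that the tasks never generate.

Write $U_{n+1}(\alpha)=V_\Pi(\widehat\Gamma_{q^*})$ for the expected size under the ideal detector.

**Proposition 2** (Pretraining error)**.** *Every detector satisfies $V_\Pi(\widehat\Gamma_q)\le U_{n+1}(\alpha)+\sqrt{2\varepsilon(q)}$.*

Propositions 1 and 2 are proved in Appendix A.

### 3.1 Comparison with model-based predictors

Our main upper bound is the following.

**Theorem 1** (Efficiency of full conformal prediction)**.** *Let $1\le k<n$. Let $\Pi$ be any task distribution, and let $C$ be any set predictor with $n-k$ demonstrations and $\delta_\Pi(C)\le\delta$.*

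*(i) For an absolute constant $C_0$,*

$$
U_{n+1}(\alpha)-V_\Pi(C)\le C_0\Big[\frac1{\alpha k}+\frac1{\sqrt{\alpha n}}+\Big(\frac\delta\alpha\Big)^{1/3}\Big].\tag{2}
$$

*(ii) Fix $\alpha$, and let $n\to\infty$ with $k/\sqrt n\to\infty$ and $n^{3/2}\delta\to0$. Then, uniformly over the spaces, $\Pi$ and $C$,*

$$
U_{n+1}(\alpha)-V_\Pi(C)\le(1+o(1))\sqrt{\frac{1-\alpha}{2\pi\alpha n}}.\tag{3}
$$

The detector does not depend on $C$ or $k$, so it competes with all benchmarks at once. Neither it nor the benchmark needs to approach an oracle that knows the task.

The proof compares two rankings of the observations: the ideal ranking in the augmented sample, and the ideal ranking after one observation is deleted. Their weighted disagreement equals the decrease in optimal set size due to that observation. If this decrease is small, the conformal cutoff can be represented by observations selected without seeing the test point, and the coverage of $C$ then bounds the size. Roughly, a gap $u\gg n^{-1/2}$ forces a decrease of order $u^2$ per added observation, so it cannot persist for more than order $1/u$ observations. Appendices B and C give the details.

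### 3.2 Guarantees for every task

The average over tasks can be removed. Call a family of tasks *dominated* if its members have densities with respect to one $\sigma$-finite measure.

**Theorem 2** (Uniform efficiency)**.** *Let $\mathcal P$ be a dominated family. Let $C$ use $n-k$ demonstrations and satisfy $\delta_P(C)\le\delta$ for all $P\in\mathcal P$. There is a valid $\Gamma$ with $n$ demonstrations for which both parts of Theorem 1 hold with the left side replaced by*

$$
\sup_{P\in\mathcal P}\{V_P(\Gamma)-V_P(C)\}.
$$

The proof, in Appendix C.3, uses a minimax theorem and makes no computational claim.

## 4 MINIMAX LOWER BOUNDS

### 4.1 The cost of calibration

Let $F\sim\mathrm{Bin}(n+1,\alpha)$ and define

$$
\kappa_n=\frac{\mathbb E\,(F-\alpha(n+1))_+}{\alpha(n+1)}.
$$

Then $\kappa_n>0$. The central limit theorem and uniform integrability give $\kappa_n\sim\sqrt{(1-\alpha)/(2\pi\alpha n)}$.

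Say that $\Gamma$ *splits* if, for every fixed value of its first $n-k$ demonstrations, it is valid as a function of the other $k$. Split conformal prediction with any score has this property.

**Proposition 3** (Calibration lower bound)**.** *There are a task $P$ and a constant predictor $C$, with $V_P(C)=\delta_P(C)=0$, such that every valid $\Gamma$ has $V_P(\Gamma)\ge\kappa_n$ and every $\Gamma$ that splits has $V_P(\Gamma)\ge\kappa_k$.*

### 4.2 The cost of reusing demonstrations

The term $1/k$ is also necessary, however large $n$ is.

**Theorem 3** (Reuse lower bound)**.** *For $0\le k<n$, there are finite spaces, a finite family $\mathcal P$, and a predictor $C$ with $n-k$ demonstrations and zero deficit on $\mathcal P$, such that every valid $\Gamma$ with $n$ demonstrations satisfies*

$$
\max_{P\in\mathcal P}\{V_P(\Gamma)-V_P(C)\}\ge\frac1{200(k+1)}.
$$

In the construction, a typical prompt predicts part of the response on a fraction of order $1/k$ of the covariates. Yet a typical augmented sample contains no evidence that such predictions are possible, so a valid procedure cannot rely on them. The proofs for this section are in Appendix D.

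### 4.3 The minimax price of validity

Define

$$
\mathcal R(n,k,\delta)=\sup_{\mathcal P,\,C}\ \inf_{\Gamma\text{ valid}}\ \sup_{P\in\mathcal P}\{V_P(\Gamma)-V_P(C)\},
$$

where the outer supremum is over all spaces, size measures, and pairs $(\mathcal P,C)$ as in Theorem 2. Theorems 2 and 3 and Proposition 3 give the following.

**Corollary 1** (Minimax price)**.** *Fix $\alpha$. For $1\le k<n$ and $\delta\le(k^{-1}+n^{-1/2})^3$,*

$$
\mathcal R(n,k,\delta)\asymp\frac1k+\frac1{\sqrt n}.
$$

*If $k/\sqrt n\to\infty$ and $n^{3/2}\delta\to0$, then $\mathcal R(n,k,\delta)/\kappa_n\to1$.*

To state this in terms of sample size, let $n_\eta=(1-\alpha)/(2\pi\alpha\eta^2)$. For a benchmark with $m$ demonstrations, Proposition 3 shows that splitting can require $m+(1-o(1))n_\eta$ demonstrations to reach excess size $\eta$.

**Corollary 2** (Sample size)**.** *Fix $\alpha$ and $\zeta>0$. Let $\eta\to0$ with $\eta k\to\infty$ and $\delta=o(\eta^3)$. Eventually, $\mathcal R(n,n-m,\delta)\le\eta$ for all $m\ge1$ and*

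$$
n\ge\max\{m+k,\ (1+\zeta)n_\eta\}.
$$

**Scope.** Marginal coverage of the benchmark would not suffice; see Appendix D.3. The lower bounds use validity under all exchangeable laws. We do not claim that the exponent of $\delta$, or the dependence of the $1/k$ term on $\alpha$, is optimal. We also do not bound $\varepsilon(q)$ for a particular architecture.

## A FINITE-SAMPLE VALIDITY AND PRETRAINING ERROR

Fix $\Pi$ and a length $N$. Draw $P\sim\Pi$ and $B\sim P^N$, and replace $y_i$ by an independent draw from $\mu$. Let $W_i$ be the law of the resulting tuple. Set

$$
\Lambda=\frac1N\sum_iW_i,\qquad w_i=\frac{dW_i}{d\Lambda}.
$$

Choose nonnegative versions with $\sum_iw_i=N$ everywhere, and average over permutations to make them equivariant. For $N=n+1$, the ideal detector is $q_i^*=w_i/N$.

Order the weights as $w_{(1)}\ge\dots\ge w_{(N)}$, and define

$$
\tau_l=\int w_{(l)}\,d\Lambda,\qquad A(r)=\sum_{l>r}\tau_l\quad(r=0,\dots,N).
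$$

Extend $A$ by linear interpolation and put $U_N(a)=A(aN)/N$. The $\tau_l$ are nonincreasing and sum to $N$. Hence $U_N$ is convex and nonincreasing, with $U_N(0)=1$ and $U_N(1)=0$. In particular,

$$
0\le U_N(a)-U_N(a')\le(a'-a)/a\qquad(0<a\le a'\le1).\tag{4}
$$

*Proof of Propositions 1 and 2.* Let $N=n+1$. Let $h_i(B)$ be the probability that rule (1) rejects observation $i$ when it is treated as the test point. The vector $h$ is equivariant, sums to $\alpha N$, and maximizes $\sum_ih_iq_i$ among vectors in $[0,1]^N$ with that sum. Exchangeability therefore gives $\mathbb Eh_N=\alpha$.

Expected size is the probability of accepting a response drawn from $\mu$. By equivariance,

$$
V_\Pi(\widehat\Gamma_q)=1-\int h_N\,dW_N=1-\int\sum_ih_iq_i^*\,d\Lambda.
$$

For $q=q^*$, with rejection vector $h^*$, this equals $A(\alpha N)/N$. The two definitions of $U_N(\alpha)$ thus agree. For general $q$,

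$$
\sum_i(h_i^*-h_i)q_i^*\le\sum_i(h_i^*-h_i)(q_i^*-q_i)\le\|q^*-q\|_1.
$$

Pinsker's and Jensen's inequalities finish the proof. □

## B A RANK INEQUALITY

The argument uses leave-two-out comparisons, as does the analysis of the jackknife+. Telescoping over sample sizes is in the spirit of Montanari (2008). The difference operator in (9) is related to the binomial Stein operator (Ehm, 1991).

### B.1 Deleting one observation

Let $N\ge2$. For $i\in[N]$, list the indices in $[N]\setminus\{i\}$ in two ways, breaking ties by index:

- $j_i^*(1),\dots,j_i^*(N-1)$ is in decreasing order of the weights $w_j(B)$.
- $j_i(1),\dots,j_i(N-1)$ is in decreasing order of the length-$(N-1)$ weights computed from $B_{-i}$.

The second list does not depend on $z_i$. Using the length-$N$ weights in both sums, define

$$
R_i(r)=\sum_{l\le r}w_{j_i^*(l)}-\sum_{l\le r}w_{j_i(l)}\ge0.
$$

Write $\Delta_N=U_{N-1}-U_N$.

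**Lemma 1** (Ranking regret)**.** *For $r=0,\dots,N-1$,*

$$
\frac1N\sum_i\int R_i(r)\,d\Lambda=(N-1)\,\Delta_N\Big(\frac r{N-1}\Big).\tag{5}
$$

*Moreover, $\Delta_N$ is concave between consecutive multiples of $1/(N-1)$ and nonnegative on $[0,1]$.*

*Proof.* Put $a=r/(N-1)$, so that $aN=r+a$. Counting the appearances of each order statistic gives

$$
\sum_i\sum_{l\le r}w_{j_i^*(l)}=(N-1)\sum_{l\le r}w_{(l)}+r\,w_{(r+1)}.
$$

The integral of this expression is $N(N-1)(1-U_N(a))$.

Under $W_j$ with $j\ne i$, the tuple $B_{-i}$ is a sample of length $N-1$ in which the response of observation $j$ has been resampled. Therefore

$$
\int\sum_{l\le r}w_{j_i(l)}\,d\Lambda=\sum_{j\ne i}W_j\big\{j\in\{j_i(1),\dots,j_i(r)\}\big\}=(N-1)(1-U_{N-1}(a)).
$$

This proves (5). Between grid points $U_{N-1}$ is affine and $U_N$ is convex, so their difference is concave. It is nonnegative at the grid points by (5), and hence everywhere. □

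### B.2 Selecting a prompt for the benchmark

Let $C$ have $m$ demonstrations and $\delta_\Pi(C)\le\delta$. Fix $K>0$, and give a prompt the cost

$$
c_P(S)=v_P(S)+K(e_P(S)-\alpha)_+.
$$

For $t\ge m$, draw $P\sim\Pi$ and $D_t\sim P^t$. Among the finitely many subtuples $S$ of $D_t$ of length $m$, let $S^*(D_t)$ be the first that minimizes $\mathbb E[c_P(S)\mid D_t]$. Call the minimum $s(D_t)$, and put $s_t=\mathbb Es(D_t)$.

For $t>m$, the prompt selected after deleting observation $j$ is still a subtuple of $D_t$. Consequently,

$$
b_j:=\mathbb E\big[c_P(S^*(D_{t,-j}))\mid D_t\big]-s(D_t)\ge0,\qquad \mathbb Eb_j=s_{t-1}-s_t.\tag{6}
$$

Thus $s_t$ is nonincreasing, and $s_m\le V_\Pi(C)+K\delta$. Also,

$$
\mathbb E\big(e_P(S^*(D_t))-\alpha\big)_+\le s_t/K\le\gamma:=1/K+\delta.\tag{7}
$$

### B.3 Averaging over nearby ranks

**Lemma 2** (Rank inequality)**.** *Let $N\ge m+2$ and $1\le\ell\le\alpha N/2$. Let $G$ be a probability mass function on the integers, supported in $[\alpha N-\ell,\alpha N+\ell]$. Set $\nabla G(r)=G(r)-G(r+1)$ and*

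$$
T_G(l)=\alpha(N-l)G(l)+(l-\alpha N)_+\sum_{r\ge l}G(r)+(\alpha N-l)_+\sum_{r<l}G(r).
$$

*With $I=[\alpha-4\ell/N,\alpha+4\ell/N]\cap[0,1]$,*

$$
U_N(\alpha)-s_{N-1}\le\frac{\|T_G\|_\infty}{\alpha N-\ell}+N\|G\|_\infty(s_{N-2}-s_{N-1}+\gamma)+N^2\|\nabla G\|_\infty\int_I\Delta_N.\tag{8}
$$

*Proof.* The assumptions imply that $N\ge4$ and that $G$ is supported in $\{1,\dots,N-1\}$. Let $\varphi_i(w)=\min(w_i,w)-\alpha w$, a one-Lipschitz function of $w$.

*Step 1: the ranking in the full tuple.* If $i$ has rank at most $r$, the $r$th largest of the other weights is $w_{(r+1)}$. Otherwise it is $w_{(r)}$. Hence

$$
L(r):=\sum_i\int\varphi_i(w_{j_i^*(r)})\,d\Lambda=A(r)+(1-\alpha)r\,\tau_{r+1}-\alpha(N-r)\tau_r.\tag{9}
$$

Let $\omega_l=\tau_l-\tau_{l+1}\ge0$ be the jump in the slope of $A$ at $l$, for $1\le l\le N-1$. Then

$$
L(r)=A(r)+(r-\alpha N)\tau_{r+1}-\alpha(N-r)\omega_r.
$$

The first two terms give the value at $\alpha N$ of the line that agrees with $A$ on $[r,r+1]$. It follows that

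$$
A(\alpha N)-L(r)=\alpha(N-r)\omega_r+\sum_{l\le r}\omega_l(l-\alpha N)_++\sum_{l>r}\omega_l(\alpha N-l)_+.
$$

Average this identity over $G$. Since $\sum_ll\omega_l\le\sum_l\tau_l=N$, and $T_G(l)=0$ for $l<\alpha N-\ell$, we get

$$
U_N(\alpha)-\frac1N\sum_rG(r)L(r)=\frac1N\sum_l\omega_lT_G(l)\le\frac{\|T_G\|_\infty}{\alpha N-\ell}.\tag{10}
$$

*Step 2: changing the ranking.* After sorting, the $r$ largest weights outside $i$ dominate any other $r$ of those weights term by term. The Lipschitz property therefore gives

$$
\Big|\sum_{l\le r}\big\{\varphi_i(w_{j_i^*(l)})-\varphi_i(w_{j_i(l)})\big\}\Big|\le R_i(r).
$$

Summation by parts and (5) yield

$$
\frac1N\sum_rG(r)L(r)\le\frac1N\sum_i\int\sum_rG(r)\varphi_i(w_{j_i(r)})\,d\Lambda+(N-1)\sum_{r=1}^{N-1}|\nabla G(r)|\,\Delta_N\Big(\frac r{N-1}\Big).\tag{11}
$$

By concavity, the trapezoid rule underestimates the integral of $\Delta_N$ on each grid cell. The cells adjacent to points with $\nabla G(r)\ne0$ lie within $(\ell+2)/(N-1)\le4\ell/N$ of $\alpha$. Since also $\Delta_N\ge0$ and $\Delta_N(1)=0$, the last term of (11) is at most $N^2\|\nabla G\|_\infty\int_I\Delta_N$.

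*Step 3: using the benchmark.* Fix $i$. Let $g_j=G(r)$ when $j=j_i(r)$, and let $S_j=S^*(B_{-i,-j})$. Both are functions of $B_{-i}$, and $\sum_{j\ne i}g_j=1$. A minimum is at most a convex combination, so

$$
\varphi_i(w_j)\le w_i\,C(S_j,z_i)+w_j\{1-C(S_j,z_i)-\alpha\}.
$$

Under $W_i$, the tuple $B_{-i}$ is an unaltered sample, $x_i$ is a fresh covariate, and $y_i\sim\mu$. By (6),

$$
\sum_{j\ne i}\int g_jC(S_j,z_i)\,dW_i=\mathbb E\sum_{j\ne i}g_jv_P(S_j)\le\mathbb E\sum_{j\ne i}g_j\{s(B_{-i})+b_j\}\le s_{N-1}+N\|G\|_\infty(s_{N-2}-s_{N-1}).
$$

Under $W_j$, the tuple $B_{-i,-j}$ is unaltered, and $z_i$ has law $P$ conditionally on $(P,B_{-i})$. By (7),

$$
\int g_j\{1-C(S_j,z_i)-\alpha\}\,dW_j=\mathbb E\big[g_j\{e_P(S_j)-\alpha\}\big]\le\|G\|_\infty\gamma.
$$

Sum the last bound over $j\ne i$, and substitute both bounds into (11). Together with (10), this proves (8). □

## C PROOFS OF THE UPPER BOUNDS

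### C.1 The rate

We keep the notation of Appendix B.

**Lemma 3** (Decay of the gap)**.** *There is an absolute constant $C_1$ such that, for $m\le t\le M-2$,*

$$
U_M(\alpha)-s_t\le C_1\Big[\frac1{\alpha(M-t-1)}+\frac1{\sqrt{\alpha M}}+\sqrt{\frac\gamma\alpha}\Big].
$$

*Proof.* Put $\eta=U_M(\alpha)-s_t\le1$. We may assume

$$
\eta>0,\qquad\alpha\eta^2M\ge1024,\qquad\alpha\eta^2\ge128\gamma,\tag{12}
$$

since otherwise the claim holds. Let $\mathcal T$ be the set of integers $N$ with $\max\{t+2,M/2\}\le N\le M$. For $N\in\mathcal T$, monotonicity of $U_N$ and $s_N$ gives

$$
u_N:=U_N(\alpha)-s_{N-1}=\{U_N(\alpha)-s_t\}+\{s_t-s_{N-1}\}\in[\eta,1],\tag{13}
$$

and both terms in braces are nonnegative.

Fix $u\in[\eta,1]$. We bound the size of $\mathcal T_u=\{N\in\mathcal T:u\le u_N<2u\}$. Set $x=\alpha u/32$ and $J=[\alpha-8x,\alpha+8x]$. For $N\in\mathcal T_u$, take

$$
\ell=\lceil xN\rceil,\qquad G(r)=\ell^{-1}\big(1-|r-\alpha N|/\ell\big)_+.
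$$

By (12), $xN\ge1$, so $\ell\le2xN\le\alpha N/2$. Because $\ell$ is an integer, $G$ sums to one. It satisfies

$$
\|G\|_\infty\le\ell^{-1},\qquad\|\nabla G\|_\infty\le\ell^{-2},\qquad\|T_G\|_\infty\le\alpha N/\ell+\ell.
$$

Lemma 2 gives

$$
u\le\frac2{xN}+\frac{4x}\alpha+\frac\gamma x+\frac{s_{N-2}-s_{N-1}}x+\frac1{x^2}\int_J\Delta_N.
$$

By (12), the first three terms are at most $u/8$, $u/8$ and $u/4$. Therefore

$$
\frac u2\le\frac{s_{N-2}-s_{N-1}}x+\frac1{x^2}\int_J\Delta_N\qquad(N\in\mathcal T_u).\tag{14}
$$

Suppose $\mathcal T_u$ is nonempty, with least element $N_1$ and greatest element $N_2$. By (13),

$$
s_{N_1-1}-s_{N_2-1}\le u_{N_2}<2u,\qquad U_{N_1}(\alpha)-U_{N_2}(\alpha)\le u_{N_1}<2u.
$$

By (4), $U_{N_1}-U_{N_2}\le2u+8x/(\alpha-8x)\le3u$ on $J$. The right side of (14) is nonnegative for every $N\in\mathcal T$. Summing it over $N_1<N\le N_2$ and telescoping, we obtain

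$$
(|\mathcal T_u|-1)\frac u2\le\frac{2u}x+\frac{16x\cdot3u}{x^2}=\frac{50u}x.
$$

Thus $|\mathcal T_u|\le3201/(\alpha u)$. The sets with $u=\eta,2\eta,4\eta,\dots$ cover $\mathcal T$, so

$$
\min\{M-t-1,M/2\}\le|\mathcal T|\le\frac{6402}{\alpha\eta}.
$$

Since $\alpha M\ge1$ by (12), the claim follows. □

*Proof of Theorem 1(i).* Apply Lemma 3 with $t=m=n-k$ and $M=n+1$:

$$
U_{n+1}(\alpha)-V_\Pi(C)\le K\delta+C_1\Big[\frac1{\alpha k}+\frac1{\sqrt{\alpha n}}+\sqrt{\frac{1/K+\delta}\alpha}\Big].
$$

If $0<\delta\le\alpha$, take $K=(\alpha\delta^2)^{-1/3}$. If $\delta=0$, let $K\to\infty$. If $\delta>\alpha$, the bound (2) is trivial. □

### C.2 The constant

*Proof of Theorem 1(ii).* It suffices to consider an arbitrary sequence of instances. A benchmark can ignore demonstrations, so we may decrease $k$ and assume $\sqrt n\ll k\le n^{3/4}$. Put $m=n-k$ and $M=n+1$. Choose $K$ with $K/n\to\infty$ and $K\delta\sqrt n\to0$. Then

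$$
\gamma=o(n^{-1}),\qquad s_m\le V_\Pi(C)+o(n^{-1/2}).
$$

We need only treat instances with $U_M(\alpha)\ge s_m$.

*Step 1: a range with small decrements.* Let $N_1=m+\lfloor k/3\rfloor$ and $N_2=m+\lfloor2k/3\rfloor$. Two applications of Lemma 3 give

$$
U_{N_1}(\alpha)\le s_m+O(n^{-1/2}),\qquad s_m\le U_M(\alpha)\le s_{N_2}+O(n^{-1/2}).
$$

Hence $U_{N_1}(\alpha)-U_{N_2}(\alpha)$ and $s_m-s_{N_2}$ are both $O(n^{-1/2})$. Fix $b>0$ and let $J=[\alpha-5b/\sqrt n,\alpha+5b/\sqrt n]$. By (4), with constants depending on $\alpha$ and $b$,

$$
\sum_{N_1<N\le N_2}(s_{N-2}-s_{N-1})=O(n^{-1/2}),\qquad\sum_{N_1<N\le N_2}\int_J\Delta_N=O(n^{-1}).\tag{15}
$$

*Step 2: the weights on ranks.* Let $\sigma^2=\alpha(1-\alpha)$ and $c=\sigma/\sqrt{2\pi}$. With $\Phi$ the standard normal distribution function, set

$$
H(y)=e^{y^2/(2\sigma^2)}\{1-\Phi(y/\sigma)\}\quad(y\ge0),\qquad g(y)=-H'(|y|).
$$

Differentiation gives

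$$
\sigma^2g(y)+|y|H(|y|)=c.\tag{16}
$$

Mills' inequality shows that $g>0$ and $H(\infty)=0$. As $H(0)=1/2$, the function $g$ is a symmetric probability density with upper tail $H$.

Let $g_b(y)=g(y)(1-|y|/b)_+$ and $Z_b=\int g_b$. The function $g_b$ is Lipschitz, and $Z_b\to1$ as $b\to\infty$. For $N_1<N\le N_2$, take $\ell=b\sqrt N$, and let $G(r)$ be proportional to $g_b((r-\alpha N)/\sqrt N)$. The normalizing sum is $\sqrt N(Z_b+o(1))$, so

$$
\|G\|_\infty=O(n^{-1/2}),\qquad\|\nabla G\|_\infty=O(n^{-1}).
$$

Put $y=(l-\alpha N)/\sqrt N$. Then $T_G(l)=0$ for $|y|>b$. Uniformly for $|y|\le b$, Riemann sums, the bound $g_b\le g$ and (16) give

$$
\frac{T_G(l)}{\sqrt N}=\frac{\sigma^2g_b(y)+|y|\int_{|y|}^\infty g_b}{Z_b}+o(1)\le\frac c{Z_b}+o(1).
$$

*Step 3: averaging.* For large $n$, the interval $I$ of Lemma 2 lies in $J$. Average (8) over $N_1<N\le N_2$. Every left side is at least $U_M(\alpha)-s_m$, so (15) gives

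$$
U_M(\alpha)-s_m\le\frac{c/Z_b+o(1)}{\alpha\sqrt n}+O\Big(\frac1k+\sqrt n\,\gamma\Big).
$$

The last term is $o(n^{-1/2})$. Multiply by $\sqrt n$, let $n\to\infty$, and then let $b\to\infty$. Since $c/\alpha=\sqrt{(1-\alpha)/(2\pi\alpha)}$, this proves (3). □

### C.3 Uniformity over tasks

*Proof of Theorem 2.* Choose a probability measure $\lambda_0$ that dominates $\mathcal P$, and let $\lambda=(\lambda_0+\lambda_{0,X}\otimes\mu)/2$. Let $\mathcal H$ consist of the functions $h\in L^\infty(\lambda^{n+1})$ with $0\le h\le1$ whose average over coordinate permutations is at least $1-\alpha$ almost everywhere.

The set $\mathcal H$ is convex and weak-star compact. Each $V_P$ is a weak-star continuous linear functional, because $P^n\otimes(P_X\otimes\mu)$ has a density with respect to $\lambda^{n+1}$.

We use the following case of the minimax theorem of Fan (1953). Suppose a function on a product of two convex sets is affine in each argument and continuous in the first, and the first set is compact and Hausdorff. Then minimization over the first argument commutes with the supremum over the second. With $\Pi$ ranging over finitely supported distributions on $\mathcal P$, this gives

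$$
\min_{h\in\mathcal H}\sup_{P\in\mathcal P}\{V_P(h)-V_P(C)\}=\sup_\Pi\min_{h\in\mathcal H}\{V_\Pi(h)-V_\Pi(C)\}.
$$

For each $\Pi$, the inclusion probability of $\widehat\Gamma_{q^*}$ belongs to $\mathcal H$. Theorem 1 therefore bounds the right side.

Take a $[0,1]$-valued version of a minimizer on the left. Set it equal to one on the permutation-invariant null set where its permutation average is below $1-\alpha$. The result is valid for every exchangeable law, and its sizes on $\mathcal P$ are unchanged. □

## D PROOFS OF THE LOWER BOUNDS AND COROLLARIES

We repeatedly use the fact that an exchangeable law remains exchangeable after conditioning on a permutation-invariant event.

### D.1 Calibration and sample size

*Proof of Proposition 3.* Use a single covariate value and Lebesgue measure $\mu$ on $[0,1]$. Under $P$, the response is $0$ with probability $1-\alpha$ and is otherwise drawn from $\mu$. The set $C=\{0\}$ has zero size and zero deficit.

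Let $F$ be the number of nonzero responses among $n+1$ observations. Validity conditionally on $F$ gives

$$
\mathbb P\{y_{n+1}\ne0,\ y_{n+1}\text{ is covered}\mid F\}\ge\big(F/(n+1)-\alpha\big)_+.
$$

The left side has mean $\alpha V_P(\Gamma)$, so $V_P(\Gamma)\ge\kappa_n$. If $\Gamma$ splits, fix its first $n-k$ demonstrations and apply the same argument to the remaining $k+1$ observations. □

*Proof of Corollary 2.* Any sequence of admissible pairs $(m,n)$ has a subsequence on which $n\eta^2$ either tends to infinity or stays bounded. In the first case, Theorem 2 and (2) give excess size $o(\eta)$. In the second, $(n-m)/\sqrt n\to\infty$ and $n^{3/2}\delta\to0$. Theorem 2 and (3) then give excess size at most $(1+o(1))\eta/\sqrt{1+\zeta}$. □

### D.2 Reusing demonstrations

Let $m=n-k$ and $d=100(k+1)$. Let $\mathbf c_t\in\mathbb Z^d$ be the count vector of $t$ independent uniform draws from $[d]$, and let $\mathbf e_i$ be the coordinate vectors.

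The next lemma is an analogue of the existence of sets with many differences and few sums (Haight, 1973). Like Hennecart et al. (1999), we use lattice simplices.

**Lemma 4** (A rare property that is usually one step away)**.** *There is a set $\mathcal A\subseteq\mathbb Z^d$, closed under increasing coordinates, such that $p_1+p_2\le1/4$, where*

$$
p_1=\mathbb P\{\mathbf c_{n+1}\in\mathcal A\},\qquad p_2=\mathbb P\{\mathbf c_m+\mathbf e_i\notin\mathcal A\text{ for all }i\}.
$$

*Proof.* Put $h=(k+1)(d-1)$. Mark each $\mathbf a\in\mathbb Z^d$ with coordinate sum $m+1-h$, independently, with probability

$$
\theta=\frac18\binom{h+k+d-1}{d-1}^{-1}.
$$

Let $\mathcal A$ consist of the vectors that dominate a marked vector coordinatewise.

A vector with sum $n+1$ dominates exactly $\binom{h+k+d-1}{d-1}$ candidates for marking. Thus $\mathbb Ep_1\le1/8$.

Now let $\mathbf c$ have sum $m$. For each $i$, there are $\binom{h+d-2}{d-2}$ candidates $\mathbf a\le\mathbf c+\mathbf e_i$ with $a_i=c_i+1$. These collections are disjoint for different $i$. Moreover,

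$$
\binom{h+d-2}{d-2}=\frac1{k+2}\binom{h+d-1}{d-1},\qquad\frac{\binom{h+k+d-1}{d-1}}{\binom{h+d-1}{d-1}}=\prod_{j=1}^{d-1}\Big(1+\frac k{h+j}\Big)\le e.
$$

Hence $\mathbb Ep_2\le\exp\{-d/(8e(k+2))\}\le\exp\{-50/(8e)\}<1/8$. Some choice of marks therefore has $p_1+p_2\le1/4$. □

*Proof of Theorem 3.* We realize $\mathcal A$ by additive secret sharing, in the manner of Ito et al. (1987).

*The tasks.* Covariates are uniform on $\mathcal X=[d]\times[L]$. Call the first coordinate the *type*. Take $L>m$ so large that $n+1$ covariates are distinct with probability at least $15/16$.

Let $\mathcal E$ be the family of $(m+1)$-element subsets of $\mathcal X$ whose type counts lie in $\mathcal A$. Put $Q=16d$. A response is

$$
y=\big(y^0,(y^E)_{E\in\mathcal E}\big)\in\mathbb Z_Q^{1+|\mathcal E|},
$$

and $\mu$ is uniform. We call the coordinates $y^E$ *shares*.

A task is specified by functions $f^E:\mathcal X\to\mathbb Z_Q$ satisfying $\sum_{x\in E}f^E(x)=0$ for each $E\in\mathcal E$. Its shares are $y^E=f^E(x)$. Independently, $y^0$ is drawn uniformly with probability $\beta=\alpha d/(d-1)\le1$, and is set to zero otherwise. Let $\Pi$ be uniform on these tasks.

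*The benchmark.* The predictor $C$ always includes the responses with $y^0=0$. Suppose the $m$ covariates of its prompt are distinct and their type counts satisfy $\mathbf c_m+\mathbf e_i\in\mathcal A$ for some $i$. Take the least such $i$. At covariates $x$ of type $i$, it includes further responses as follows.

- If $x$ is new, then $x$ and the prompt covariates form a set $E\in\mathcal E$. The prompt determines $f^E(x)$. Include all responses with this value of $y^E$.
- If $x$ occurs in the prompt, include all responses with the observed shares.

For every other prompt, include all responses at covariates of type $1$.

In all cases one whole type is covered. Miscoverage is therefore at most $\beta(1-1/d)=\alpha$ for almost every prompt, on every task. Also,

$$
V_\Pi(C)\le\frac2Q+\frac{p_2+1/16}d.\tag{17}
$$

*Valid procedures.* Let $\mathcal G$ be the event that the $n+1$ covariates are distinct and their type counts are outside $\mathcal A$. It is permutation invariant and has probability at least $1-p_1-1/16$.

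On $\mathcal G$, no $E\in\mathcal E$ is contained in the observed covariates, because $\mathcal A$ is closed upward. Under $\Pi$, the restriction of $f^E$ to any set omitting a point of $E$ is uniform. These restrictions are independent across $E$. Given the covariates on $\mathcal G$, the responses are thus i.i.d. from a law that is at least $\beta\mu$.

Let $v$ be the conditional mean, given $\mathcal G$, of $\int\Gamma(D_n,(x_{n+1},y))\,\mu(dy)$. Validity under the conditional law gives $\alpha\ge\beta(1-v)$, that is, $v\ge1/d$. Combining this with (17),

$$
V_\Pi(\Gamma)-V_\Pi(C)\ge\frac{1-p_1-p_2-1/8}d-\frac2Q\ge\frac1{2d}=\frac1{200(k+1)}.
$$

Some task attains at least this average. □

### D.3 Marginal coverage of the benchmark is insufficient

Let $\mathcal X=\{0,\dots,L\}$ and $\mathcal Y=\mathbb Z_Q^L$, with $\mu$ uniform. The covariate $0$ has probability $1-\alpha^{1/m}$, and the others are equally likely. A task is a vector $f\in\mathbb Z_Q^L$. The response at $0$ is $f$. The response at $x\ge1$ has $x$th coordinate $f_x$ and independent uniform coordinates elsewhere.

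Let $C$ return the conditional support of the response if covariate $0$ occurs among its $m$ demonstrations, and the empty set otherwise. On every task, it has marginal coverage $1-\alpha$ and size at most $1/Q$.

Under the uniform task distribution, the responses are independent and uniform whenever the $n+1$ covariates are distinct and nonzero. This event has probability tending to $\alpha^{(n+1)/m}$ as $L\to\infty$. Conditionally on it, every valid procedure has expected size at least $1-\alpha$. For large $L$ and $Q$, the excess size is therefore bounded away from zero whenever $n=O(m)$.
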